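# Estimation of the incubation time distribution when the distribution of the infection time is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of the incubation time distribution presuppose that the distribution of the infection time within the exposure window is known, and this has been considered necessary for identifiability. We show that it is not. Under two conditions on the true infection time distribution, the data determine both distributions, with no restriction on the competitors. The stability of this identification is exactly logarithmic. If the infection times follow a common but unknown force of infection, the joint nonparametric maximum likelihood estimator converges at rate $n^{-1/3}$ in the singly and $n^{-1/5}$ in the doubly interval censored model. These rates are optimal even for a known force of infection. In the singly censored model the estimator has Chernoff's limit distribution, with the same constant as if the force of infection were known.

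*AMS subject classifications:* 62G05, 62G20, 62N01.

*Keywords:* incubation time, identifiability, interval censoring, blind deconvolution, Chernoff's distribution.

## 1. Introduction

A case report on an infectious disease rarely tells when the infection took place. It gives an exposure window $[L,R]$ containing the infection time $I$, and the time $S=I+U$ at which symptoms appeared. The incubation time $U$ is taken to be independent of $(L,R,I)$. Its distribution function $F_0$ is to be estimated from $n$ independent reports.

If $X=(L,R,S)$ is observed, the model is *singly interval censored*. In the *doubly interval censored* model, $S$ is only known to lie in an interval $[S_R-1,S_R]$. We study the continuous version, where $X=(L,R,S_R)$ and $S_R=S+V$, with $V$ uniform on $[0,1]$ and independent of everything else. This is the singly censored model with a distribution function $F$ replaced by
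$$\bar F(t)=\int_{t-1}^tF(u)\,du .$$

Most analyses follow [13] and take $I$ uniform on the window. During an outbreak the risk of infection is not constant, and the resulting bias is documented in [18] and [1]. The nonparametric literature has removed the parametric form of $F_0$. It has kept a specified distribution for $I$, on the ground that $F_0$ would otherwise not be identifiable; see the introductions of Groeneboom [6] and of Kreiss and Van Keilegom [11].

We remove this assumption. Say that there is a *force of infection* $\lambda$ if, given $(L,R)=(l,r)$, the infection time has density
$$g_\lambda(y)=\frac{\lambda(y)1_{[l,r]}(y)}{\Lambda(l,r)},\qquad \Lambda(l,r)=\int_l^r\lambda(y)\,dy. \tag{1.1}$$
The uniform model is the case $\lambda=1$. We prove the following.

1. If the data come from (1.1) with continuously distributed windows, no other incubation time distribution can produce them, whatever infection time distributions it is combined with. Confidence sets that assume nothing about $I$ shrink at rate $1/\log n$, and in the worst case no faster.
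2. If one assumes (1.1) with unknown $\lambda$, the maximum likelihood estimator (MLE) attains the minimax rates of the problem with known $\lambda$, in both censoring models.
3. If both ends of the window vary, then in the singly censored model even the pointwise limit distribution of the MLE is unaffected by not knowing $\lambda$.

The closest earlier result is Theorem 4.1 of [7], the Chernoff limit for known uniform infection times. The $\sqrt n$ theory for discrete versions of that model is in [6]. Model (1.1) appears in [18], with exponential $\lambda$ and gamma $F_0$, together with a more flexible Bayesian analysis. A consistent sieve estimator for a known infection profile is given in [11]. De Gruttola and Lagakos [2] also estimate both distributions, but their windows come from screening a cohort and are themselves informative about $I$. Here we condition on the windows.

Our identifiability argument extends the "no common zeros" principle for finite filters in blind channel identification [17]. Deconvolution with unknown noise is also possible, for a different reason, for multivariate signals [5].

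### 1.1. Outline of the paper

Section 2 treats the model in which the infection time is unrestricted. Section 3 gives the rates and the limit distribution of the MLE under (1.1). Confidence intervals follow in Section 4. The remaining proofs are in the appendix.

## 2. The nonparametric model

Let $G_w$ be the conditional distribution of $I$ given $(L,R)=w=(l,r)$. In this section it can be any probability measure on $[l,r]$. The index $0$ marks true values. We write $\varphi_H(z)=\int e^{izx}\,dH(x)$, identifying distribution functions and densities with their measures.

**Lemma 1.** *Let $H$ be a probability measure on $[-a,a]$ and $\Psi$ an entire function. If $|\varphi_H\Psi|\le\eta$ on $|z|=2K$, then $|\Psi|\le\eta e^{4aK}$ on $|z|\le K$.*

*Proof.* On the circle $|z|=2K$ the function $u=2aK-\log|\varphi_H|$ is nonnegative, and $\log|\Psi|\le\log\eta-2aK+u$. By Jensen's formula the mean of $u$ over the circle is at most $2aK$. Now use that $\log|\Psi|$ is subharmonic and that the Poisson kernel is at most $3$ for $|z|\le K$. ∎

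**Theorem 1.** *Suppose that*

*(a) with positive probability the window $w=(l,r)$ is such that $G_{0,w}[l,l+x]\ge cx$ and $G_{0,w}[r-x,r]\ge cx$, for some $c=c(w)>0$ and all small $x>0$;*

*(b) for each $z\in\mathbb C$, the windows $w$ with $\varphi_{G_{0,w}}(z)\ne0$ have positive probability.*

*If $(F,G)$ gives the same distribution of $X$ as $(F_0,G_0)$, in either censoring model, then $F=F_0$ and $G_w=G_{0,w}$ almost surely. No conditions on $F_0$, $F$ or $G$ are needed.*

**Remark 1.** Both conditions hold under (1.1) if $\lambda_0$ lies between two positive constants and $R$ has a density given $L$. Indeed, if $\int_l^r\lambda_0(y)e^{izy}dy$ vanished for all $r$ in a set of positive Lebesgue measure, so would its derivative $\lambda_0(r)e^{izr}$, almost everywhere on that set. This covers the continuous uniform model of [6, 7], where $L=0$. In the uniform model, two window lengths with an irrational ratio already suffice.

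**Remark 2.** Neither condition can be omitted. If $I$ stays a fixed distance away from $R$, a constant can be moved from $U$ to $I$. If $I$ is uniform and all window lengths are integers, (b) fails, and a uniform$(0,1)$ summand can be moved from $I$ to $U$.

Next we quantify Theorem 1. Let $\mathcal P$ be the set of all distributions of $X$ with $0\le L\le I\le R\le T$ and $0\le U\le M$. Let $d$ be the Wasserstein distance of order one.

**Theorem 2.** *The following holds in both censoring models.*

*(i) Let $Q_0\in\mathcal P$ satisfy (1.1), with $\lambda_0$ between two positive constants. Let $(L,R)$ have a density that is positive and Lipschitz on some nonempty open set. If $Q\in\mathcal P$ is generated by any pair $(F,G)$ and $d(Q,Q_0)\le\varepsilon\le1/2$, then*
$$\|F-F_0\|_1\le \frac{C}{\log(1/\varepsilon)},$$
*where $C$ does not depend on $F_0$, $(F,G)$, $Q$ or $\varepsilon$.*

*(ii) Let $\lambda_0=1$, and fix a distribution of the windows with $R-L\ge e_0>0$. There is a $c>0$ such that, for each small $\varepsilon$, one can choose $F_0$ and $(F,G)$ with $Q_0,Q\in\mathcal P$, $\|Q-Q_0\|_{TV}\le\varepsilon$ and $\|F-F_0\|_1\ge c/\log(1/\varepsilon)$.*

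## 3. The nonparametric maximum likelihood estimators

We now assume (1.1) and consider two designs, where $0<e_0<T$.

**(D1)** $L=0$, and $R$ has a density on $[e_0,T]$ that is bounded away from zero.

**(D2)** $(L,R)$ has a density on $\mathcal W=\{(l,r)\in[0,T]^2:e_0\le r-l\le e_1\}$ that is bounded away from zero and infinity. Here $e_1>e_0$ and $T>2e_0$.

Design (D1) is the data structure of [6, 7], with $\lambda$ a function of the time since exposure began. In (D2) the windows are left in calendar time and $\lambda$ is the epidemic curve.

Let $\mu$ be the product of the distribution of $(L,R)$ and Lebesgue measure on $[0,T+M+1]$. In the singly censored model $X$ has $\mu$-density $q_{F,\lambda}(l,r,s)=\int g_\lambda(s-u)\,dF(u)$. In the doubly censored model its density is $q_{\bar F,\lambda}$. For absolutely continuous $\lambda$, integration by parts gives $q_{F,\lambda}=\mathcal K_\lambda F$, where
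$$\mathcal K_\lambda F(l,r,s)=g_\lambda(l)F(s-l)-g_\lambda(r)F((s-r)-)+\int_l^rg_\lambda'(y)F(s-y)\,dy. \tag{3.1}$$

Let $\mathcal F$ be the set of all distribution functions on $[0,M]$, and fix $B>1$. When the competitor also satisfies (1.1), the logarithmic bound of Theorem 2 becomes linear.

**Lemma 2.** *Assume (D1) or (D2). Let $F,F_0\in\mathcal F$, and let $\lambda,\lambda_0$ be measurable with values in $[1/B,B]$. Put $h=\|\sqrt{q_{F,\lambda}}-\sqrt{q_{F_0,\lambda_0}}\|_{L_2(\mu)}$. Then $\|F-F_0\|_2\le Ch$, where $C$ depends only on $B$, $M$ and the design.*

Let $\mathcal L$ be the set of absolutely continuous functions on $[0,T]$ with
$$1/B\le\lambda\le B,\qquad \text{total variation of }\lambda'\le B. \tag{3.2}$$
This allows, for example, exponential growth whose rate changes abruptly at unknown times. The MLE $(\hat F_n,\hat\lambda_n)$ is any measurable maximizer over $\mathcal F\times\mathcal L$ of $\sum_i\log q_{F,\lambda}(X_i)$, or of $\sum_i\log q_{\bar F,\lambda}(X_i)$ in the doubly censored model. It exists by compactness and upper semicontinuity. Note that $M$ is only an upper bound for the support of $F_0$.

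**Theorem 3.** *Assume (D1) or (D2). Let $\varepsilon_n=n^{-1/3}$ in the singly and $\varepsilon_n=n^{-1/5}$ in the doubly censored model. Then*
$$\sup_{F_0\in\mathcal F,\ \lambda_0\in\mathcal L}\mathbb E\|\hat F_n-F_0\|_1\le C\varepsilon_n .$$
*Conversely, even if $\lambda_0=1$ is known, every estimator has maximal $L_1$ risk over $\mathcal F$ at least $c\,\varepsilon_n$, for some $c>0$.*

Write $g_0=g_{\lambda_0}$ and $q_0=q_{F_0,\lambda_0}$.

**Theorem 4.** *Consider the singly censored model under (D2), and let $\lambda_0$ satisfy (3.2) with strict inequalities. Let $F_0$ have a density $f_0$ of bounded variation, positive on $(\alpha,\beta)\subset[0,M]$ and zero outside $[\alpha,\beta]$. If $f_0$ is continuous at $t_0\in(\alpha,\beta)$, then*
$$n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\ \xrightarrow{\ \mathcal D\ }\ \Big(\frac{4f_0(t_0)}{c_0}\Big)^{1/3}\operatorname*{argmin}_{t}\{W(t)+t^2\},$$
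*where $W$ is two-sided Brownian motion and*
$$c_0=\mathbb E\Big[\frac{g_0(L)^2}{q_0(L,R,L+t_0)}+\frac{g_0(R)^2}{q_0(L,R,R+t_0)}\Big]. \tag{3.3}$$
*The MLE computed with $\lambda_0$ known has the same limit.*

**Remark 3.** For $\lambda_0=1$ and $E=R-L$,
$$c_0=\mathbb E\,\frac1E\Big[\frac1{F_0(t_0)-F_0(t_0-E)}+\frac1{F_0(t_0+E)-F_0(t_0)}\Big],$$
which is the constant of [7]. So if the uniform assumption is true, dropping it costs nothing to first order.

**Remark 4.** The main work in [7] is the control of a nonlocal term by means of integral equations; see the discussion in [8]. We use a weak convergence argument instead (Lemma 5), which also accommodates the unknown $\lambda_0$.

## 4. Confidence intervals

Under the conditions of Theorem 4, $F_0$ is Lipschitz. Monotonicity then gives $\|\hat F_n-F_0\|_\infty^3\le C\|\hat F_n-F_0\|_2^2$, and the right side is $O_p(n^{-2/3})$ by the proof of Theorem 3. Hence
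$$\hat f_n=\tfrac12n^{1/5}\{\hat F_n(t_0+n^{-1/5})-\hat F_n(t_0-n^{-1/5})\}$$
is consistent for $f_0(t_0)$. Let $\hat c_n$ be (3.3) with the MLE inserted and the expectation replaced by the sample mean. It is consistent by (6.9) below. Using the quantiles of Chernoff's distribution in [9],
$$\hat F_n(t_0)\pm0.9982\,\{4\hat f_n/(n\hat c_n)\}^{1/3}$$
is an asymptotic 95% confidence interval for $F_0(t_0)$.

One can also dispense with (1.1). Let $\mathbb Q_n$ be the empirical distribution. Let $\mathcal C_n$ consist of all $F$ that occur in some $Q\in\mathcal P$ with $d(Q,\mathbb Q_n)\le n^{-1/4}$. On a cube in $\mathbb R^3$ we have $\mathbb E\,d(\mathbb Q_n,Q_0)=O(n^{-1/3})$, uniformly in $Q_0$ [3]. So $\mathcal C_n$ covers $F_0$ with probability tending to one, uniformly over $\mathcal P$. Under the conditions of Theorem 2(i), its $L_1$ diameter is $O_p(1/\log n)$.

This order cannot be improved uniformly in $F_0$. Take $\varepsilon=n^{-2}$ in Theorem 2(ii). Under $Q_0$, any set with 95% coverage over $\mathcal P$ contains both $F_0$ and $F$ with probability at least $0.9-o(1)$.

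## 5. Conclusion

Variation in the exposure windows can replace knowledge of the infection time distribution. Without any structure it gives identifiability, with logarithmic accuracy in the worst case. A common force of infection, left nonparametric, restores the usual rates. In the singly censored model with windows in calendar time it also restores the limit distribution.

We have not derived a pointwise limit in the doubly censored model or under (D1). The likelihood is concave in $F$ but not jointly in $(F,\lambda)$, and we have not studied the computation of its global maximum.

## 6. Appendix. Proofs

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$.

### 6.1. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For $w$ outside a null set, $\varphi_F\varphi_{G_w}=\varphi_{F_0}\varphi_{G_{0,w}}$ on $\mathbb R$. In the doubly censored model we first cancel the characteristic function of $V$, whose zeros are isolated. The meromorphic function $\Psi=\varphi_{G_w}/\varphi_{G_{0,w}}$ equals $\varphi_{F_0}/\varphi_F$ on a real neighborhood of zero, so it does not depend on $w$. By (b) it is entire.

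Fix $w=(l,r)$ as in (a). By Lemma 1, $\Psi$ is of exponential type. The function $e^{-izl}\varphi_{G_{0,w}}(z)$ is bounded and analytic in the upper half plane, so
$$\int\frac{\log^+|\Psi(x)|}{1+x^2}\,dx\le-\int\frac{\log|\varphi_{G_{0,w}}(x)|}{1+x^2}\,dx<\infty .$$
Thus $\Psi$ is in the Cartwright class, where the type is the larger of the two numbers $\limsup_{y\to\infty}y^{-1}\log|\Psi(\pm iy)|$ [12, Lecture 16]. By (a), for large $y$,
$$\Psi(iy)=\frac{\int e^{-y(x-l)}\,dG_w(x)}{\int e^{-y(x-l)}\,dG_{0,w}(x)}\lesssim y .$$
In the same way $\Psi(-iy)\lesssim y$, using the endpoint $r$.

So $(\Psi(z)-1)/z$ has type zero and is bounded on the imaginary axis. By the Phragmén–Lindelöf theorem it is constant. Since $\Psi(iy)>0$ for all real $y$, this constant is zero. Hence $G_w=G_{0,w}$ almost surely. Finally $\varphi_F=\varphi_{F_0}$, because the zeros of $\varphi_{G_{0,w}}$ are isolated. ∎

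The next lemma recovers $F$ from either end of the window.

**Lemma 3.** *Let $F\in\mathcal F$, let $\lambda$ lie between two positive constants, and put $p=\Lambda(l,r)q_{F,\lambda}$. Let $\omega(l,r)\ge0$ be smooth and nonzero, with compact support in $\{0<l<r<T\}$. Define*
$$c_-=\iint\omega\lambda(l)=\iint\Lambda\,\partial_l\omega,\qquad c_+=\iint\omega\lambda(r)=-\iint\Lambda\,\partial_r\omega .$$
*For each continuously differentiable $\psi$, with integrals taken in Lebesgue measure,*
$$c_-\!\int\psi\,dF=\iiint p\,\partial_l\{\omega\psi(s-l)\},\qquad c_+\!\int\psi\,dF=-\iiint p\,\partial_r\{\omega\psi(s-r)\}. \tag{6.1}$$
*For almost all $t$,*
$$\begin{aligned}c_-F(t)&=\iint\Big\{\omega\,p(l,r,l+t)+\partial_l\omega\int_{s\le l+t}p\,ds\Big\}\,dl\,dr=:\mathcal I[p](t),\\ c_+\{1-F(t)\}&=\iint\Big\{\omega\,p(l,r,r+t)-\partial_r\omega\int_{s\ge r+t}p\,ds\Big\}\,dl\,dr .\end{aligned} \tag{6.2}$$
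*The formulas with $c_+$ also hold for fixed $l=0$, with $\omega$ a function of $r$ and no integration over $l$.*

*Proof.* By linearity we may take $F$ to be a point mass at $u$. The function $l\mapsto\omega(l,r)\int_l^r\lambda(y)\psi(y+u-l)\,dy$ is Lipschitz with compact support, so its derivative integrates to zero. This gives the first identity in (6.1). The second follows in the same way by differentiating in $r$, for each $l$. Taking for $\psi$ the primitives of test functions gives (6.2). ∎

*Proof of Theorem 2(i).* We may assume that $\varepsilon$ is small. Choose $\omega$ supported where the density of $(L,R)$ is positive and Lipschitz. Then (6.1) reads
$$\int\psi\,dF_0=\mathbb E_0[b_-\psi(S-L)-a_-\psi'(S-L)]=\mathbb E_0[b_+\psi(S-R)+a_+\psi'(S-R)].$$
Here $a_\pm\ge0$ and $b_\pm$ are Lipschitz functions of $(L,R)$ that do not depend on $F_0$. Using expectations under the competing model, define measures
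$$\begin{aligned}\nu_-(\cdot)&=\mathbb E[a_-1\{I-L\in\cdot\}],&\kappa_-(dy)&=\mathbb E[b_-1\{0<y<I-L\}]\,dy-\nu_-(dy),\\ \nu_+(\cdot)&=\mathbb E[a_+1\{I-R\in\cdot\}],&\kappa_+(dy)&=-\mathbb E[b_+1\{I-R<y<0\}]\,dy+\nu_+(dy).\end{aligned}$$
The measure $\kappa_-$ is supported on $[0,T]$ and $\kappa_+$ on $[-T,0]$. Put $D=F-F_0$ and $\kappa_0(dt)=D(t)\,dt$.

Take $\psi(x)=e^{izx}$ with $|z|\le4K$ and $K\ge1$. Replacing $\mathbb E_0$ by $\mathbb E$ costs $O(\varepsilon e^{CK})$. In particular $\mathbb Eb_\pm=1+O(\varepsilon)$, and so
$$\varphi_{F_0}(z)=\varphi_F(z)\{1+iz\varphi_{\kappa_\pm}(z)\}+O(\varepsilon e^{CK}).$$
Divide by $iz$ on $|z|=4K$ and use the maximum principle. Since $\varphi_{\kappa_0}=(\varphi_{F_0}-\varphi_F)/(iz)$,
$$\varphi_{\kappa_0}=\varphi_F\varphi_{\kappa_\pm}+O(\varepsilon e^{CK}),\qquad|z|\le2K. \tag{6.3}$$
In the doubly censored model the same argument applies to $\bar F$ and $\bar F_0$. Lemma 1 then removes the characteristic function of $V$ and again gives (6.3).

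Subtracting the two versions of (6.3) and applying Lemma 1 gives $\varphi_{\kappa_+}-\varphi_{\kappa_-}=O(\varepsilon e^{CK})$ for $|z|\le K$. Choose $K=c\log(1/\varepsilon)$, with $c$ so small that these errors are $O(\sqrt\varepsilon)$.

Let $\rho$ be the probability density proportional to $\{\sin(Kx/4)/x\}^4$. Its Fourier transform vanishes outside $[-K,K]$. By Fourier inversion,
$$\|\rho*(\kappa_+-\kappa_-)\|_\infty+\|\rho*D-dF*\rho*\kappa_-\|_\infty\lesssim K\sqrt\varepsilon\lesssim1/K. \tag{6.4}$$
Now $\kappa_+-\kappa_-$ is the positive measure $\nu_++\nu_-$ plus a bounded density. So $\rho*(\nu_++\nu_-)$ is bounded. Since $\rho\gtrsim K$ on $[-1/K,1/K]$, the measures $|\kappa_\pm|$ give mass $O(1/K)$ to each interval of length $1/K$. Therefore
$$\int_{-\infty}^0|\rho*\kappa_-|\lesssim\int_{[0,T]}(1+Ky)^{-3}\,d|\kappa_-|(y)\lesssim1/K,$$
and likewise $\int_0^\infty|\rho*\kappa_+|\lesssim1/K$. By (6.4) we obtain first $\int_{-M}^M|\rho*\kappa_-|\lesssim1/K$ and then $\int_0^M|\rho*D|\lesssim1/K$. Finally, $\|D-\rho*D\|_1\le2\int|x|\rho(x)\,dx\lesssim1/K$. ∎

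*Proof of Theorem 2(ii).* Let $a=\min(e_0,M/2)$, let $K\ge2$ be an integer, and put $\eta=\pi a/(4K)$. Let $\theta$ be the density of a sum of $K$ independent uniform$(0,a/K)$ variables. Then
$$|\varphi_\theta(\xi)|\le\{\pi/(2\eta|\xi|)\}^K. \tag{6.5}$$
Let $F_0$ have density $\theta$, and let $F$ be its convolution with the uniform$(0,\eta)$ distribution. Then $\|F-F_0\|_1=\eta/2$.

Given a window $(l,r)$, let $Y-l$ have density $\theta$. Let $Y_l$ and $Y_r$ be $Y$ rounded up to the lattices $l+\eta\mathbb Z$ and $r+\eta\mathbb Z$. Define a measure on $[l,r]$ by
$$G'=\eta\sum_{j\ge0}P(Y>l+j\eta)\,\delta_{l+j\eta}+\eta\sum_{j\ge1}P(Y\le r-j\eta)\,\delta_{r-j\eta}.$$
Its convolution with the uniform$(0,\eta)$ distribution has density
$$\mathbb E[1_{[l,Y_l)}+1_{[Y_r,r)}]=1_{[l,r)}+\chi,\qquad\chi(x)=P(Y_r\le x)-P(Y_l\le x).$$
The Fourier transform of $\chi(x)\,dx$ is $(\mathbb Ee^{i\xi Y_l}-\mathbb Ee^{i\xi Y_r})/(i\xi)$.

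The variable $e^{i\xi(Y_l-Y)}$ is an $\eta$-periodic function of $Y$. Its zeroth Fourier coefficient does not depend on the lattice, and the others have modulus at most $\eta|\xi|$. So for $|\xi|\le\pi/\eta$ the transform of $\chi$ is bounded by
$$2\eta\sum_{j\ne0}|\varphi_\theta(\xi+2\pi j/\eta)|\lesssim2^{-K},$$
using (6.5). For the other $\xi$ we have $|\varphi_\theta(\xi)|\le2^{-K}$.

Plancherel's theorem and the bounded supports give $\|\theta*\chi\|_1\lesssim K2^{-K}$. Also $|\int\chi|\lesssim2^{-K}$. Normalizing $G'$ therefore yields probability measures $G_w$ with $\|Q-Q_0\|_{TV}\lesssim K2^{-K}$. Adding $V$ cannot increase this distance. Take $K$ of order $\log(1/\varepsilon)$. ∎

### 6.2. Proof of Lemma 2

Put $q=q_{F,\lambda}$, $\Delta=q-q_0$ and $D=F-F_0$. The densities are bounded, so $\|\Delta\|_2\lesssim h$. Multiplying $\lambda$ by a constant does not change $q$.

*Design (D2).* Let $\Lambda(\cdot)$ and $\Lambda_0(\cdot)$ be primitives of $\lambda$ and $\lambda_0$. Rescale $\lambda$ and choose the constant of integration so that $A=\Lambda-\Lambda_0$ is orthogonal to $1$ and $\Lambda_0$ in $L_2[0,T]$. The scale factor is $\operatorname{var}(\Lambda_0)/\operatorname{cov}(\Lambda,\Lambda_0)$, computed under the uniform distribution, and lies in $[B^{-2},B^2]$. Write $A(l,r)=A(r)-A(l)$.

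For a function $Z$ of the window, define
$$\square Z=Z(l_1,r_1)+Z(l_2,r_2)-Z(l_1,r_2)-Z(l_2,r_1)$$
on the set where all four windows lie in $\mathcal W$. Both $\Lambda q$ and $\Lambda_0q_0$ are additive in the window, so $\square$ annihilates their difference $\Lambda(l,r)\Delta+A(l,r)q_0$. With $v_0(l,r)=\int(1,s,s^2)q_0\,ds$ this gives
$$\square(Av_0)=-\square\Big(\Lambda\int(1,s,s^2)\Delta\,ds\Big). \tag{6.6}$$
We claim that every $A\in L_2[0,T]$ orthogonal to $1$ and $\Lambda_0$ satisfies
$$\|A\|_2\lesssim\|\square(Av_0)\|_2=:\varepsilon. \tag{6.7}$$

Take a rectangle $J\times J'\subset\mathcal W$, and in it points with $l_2-l_1\ge|J|/8$ and $r_2-r_1\ge|J'|/8$. Let $x_1,x_2,x_3$ be the integrals of $\lambda_0(y)\,\mathbb E_0(1,y+U,(y+U)^2)$ over $[l_1,l_2]$, $[l_2,r_1]$ and $[r_1,r_2]$. These vectors are bounded. Their determinant is the integral of a Vandermonde determinant over the three intervals, so it is bounded away from zero. With $a_{ij}=A(l_i,r_j)/\Lambda_0(l_i,r_j)$,
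$$\square(Av_0)=(a_{11}-a_{12})x_1+(a_{11}+a_{22}-a_{12}-a_{21})x_2+(a_{22}-a_{12})x_3 .$$
Hence all differences of the $a_{ij}$ are $O(|\square(Av_0)|)$.

For any two points of the rectangle, at least a quarter of the rectangle is separated from both in the above sense. So $A(l,r)/\Lambda_0(l,r)$ is within $O(\varepsilon)$ of a constant in $L_2(J\times J')$. It follows that, on $J$ and on $J'$, $A$ is within $O(\varepsilon)$ of a linear combination of $1$ and $\Lambda_0$. Since $T>2e_0$, the relative interiors of finitely many such intervals cover $[0,T]$. On overlapping intervals the coefficients agree up to $O(\varepsilon)$. This proves (6.7).

By (6.6) and (6.7), $\|A\|_2\lesssim h$. Take $\omega$ supported inside $\mathcal W$ and subtract the two versions of (6.2):
$$c_-D(t)=\mathcal I[\Lambda\Delta+Aq_0](t)-F_0(t)\iint A(l,r)\,\partial_l\omega. \tag{6.8}$$
Put $\xi=|\sqrt q-\sqrt{q_0}|$. For $s\le l+t$ we have $q\lesssim F(t)$ and $q_0\lesssim F_0(t)$, so $|\Delta|\lesssim\xi\{F(t)+F_0(t)\}^{1/2}$. The second line of (6.2) is treated in the same way. We obtain, almost everywhere on $[0,M]$,
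$$|D|\le\gamma\,\min(F+F_0,\,2-F-F_0)^{1/2},\qquad\|\gamma\|_2\lesssim h, \tag{6.8'}$$
where $\gamma(t)=Ch+C\iint_{\mathcal W}\{\xi(l,r,l+t)+\xi(l,r,r+t)\}\,dl\,dr$. This implies the lemma.

*Design (D1).* Put $\theta=2B^2/e_0$ and $\rho(r)=\lambda(r)/\Lambda(0,r)$. On $[e_0,T]$ define
$$x(r)=\mathbb E[R-I\mid R=r],\qquad y(r)=\mathbb E[e^{\theta(R-I)}-1\mid R=r].$$
Then $x\ge1/\theta$, $x'=1-\rho x$ and $y'=\theta(y+1)-\rho y$. Therefore
$$(y/x)'=\theta/x+(y/x)(\theta-1/x)\ge\theta/T .$$

Let $m=\mathbb EU$ and $k=\mathbb Ee^{-\theta U}$. The regression functions of $S-R$ and $e^{-\theta(S-R)}$ on $R$ are $u=m-x$ and $v=k(y+1)$. They are uniformly Lipschitz, and within $O(h)$ of $u_0$ and $v_0$ in $L_2[e_0,T]$. Since $1+u'=\rho x$ and $\theta v-v'=k\rho y$,
$$m(\theta v-v')+k(1+u')=u(\theta v-v')+v(1+u').$$

Integrate this against two smooth probability densities $\omega$, supported in the first and the last third of $(e_0,T)$. This gives a linear system for $(m,k)$. Its determinant is bounded away from zero, because $\rho x\gtrsim1$, $k\gtrsim1$ and $(y/x)'\gtrsim1$. Its coefficients and right sides are within $O(h)$ of the true ones, by integration by parts. For example,
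$$\int\omega(uv'-u_0v_0')=\int\omega(u-u_0)v'-\int(\omega u_0)'(v-v_0).$$
Thus $|m-m_0|\lesssim h$, and hence $\|x-x_0\|_2\lesssim h$.

After rescaling $\lambda$ by a factor bounded above and below, $\Lambda(0,r)=x(r)^{-1}\exp\int_{e_0}^r1/x$. The same holds for $\lambda_0$. So $\|\Lambda(0,\cdot)-\Lambda_0(0,\cdot)\|_{L_2[e_0,T]}\lesssim h$. The second line of (6.2), with $l=0$, now gives $\|D\|_2\lesssim h$. ∎

### 6.3. Proof of Theorem 3

Entropy means the logarithm of a covering or bracketing number. We use three known bounds.

- Uniformly bounded monotone functions have $L_2(Q)$ bracketing entropy $O(1/\varepsilon)$, uniformly in $Q$ [15, Theorem 2.7.5].
- Uniformly bounded and uniformly Lipschitz convex functions on a compact interval have entropy $O(\varepsilon^{-1/2})$ in the supremum norm [15, Corollary 2.7.10].
- The square roots of uniformly bounded, nonnegative, monotone convex functions on a compact interval have $L_2$ bracketing entropy $O(\varepsilon^{-1/2})$ [4].

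**Lemma 4.** *For $(F,\lambda)\in\mathcal F\times\mathcal L$, the $L_2(\mu)$ bracketing entropy of the functions $\sqrt{q_{F,\lambda}}$ is $O(1/\varepsilon)$. That of the functions $\sqrt{q_{\bar F,\lambda}}$ is $O(\varepsilon^{-1/2})$.*

*Proof.* Each $\lambda\in\mathcal L$ is a difference of two bounded Lipschitz convex functions. So $\mathcal L$ has entropy $O(\varepsilon^{-1/2})$ in the supremum norm. Changing $\lambda$ by $\varepsilon$ changes $\sqrt q$ by $O(\varepsilon)$, so we may fix $\lambda$.

The density is additive in the measure $dF$, and
$$\Big(\sqrt{\textstyle\sum u_j}-\sqrt{\textstyle\sum v_j}\Big)^2\le\sum(\sqrt{u_j}-\sqrt{v_j})^2 .$$
It therefore suffices to treat subdistribution functions $H$ with mass on a fixed interval $[a,b]$ of length less than $e_0$. For each $(l,r,s)$, either $s-r<a$ or $s-l>b$. By reflection we only consider the first case.

There $q_{H,\lambda}\gtrsim H(s-l)$, and the middle term of (3.1) vanishes. If $|\sqrt{H_1}-\sqrt{H_2}|\le\zeta$ pointwise, then (3.1) and monotonicity give
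$$|\sqrt{q_{H_1,\lambda}}-\sqrt{q_{H_2,\lambda}}|\lesssim\zeta(s-l)+\|\zeta\|_1 .$$
So $\varepsilon$-brackets for $\sqrt H$ on a fixed bounded interval give $O(\varepsilon)$-brackets for $\sqrt q$. This proves the first statement.

For the second, take $w=1/k<e_0/2$, with $k$ an integer. Cut the distribution of $V$ into $k$ equal pieces, and $F$ into pieces of length at most $w/2$. Up to translation, $H$ is then the convolution of the uniform$(0,w)$ distribution with a measure of mass $m\le1$ on $[0,w/2]$. On $[0,w]$, $H$ is convex. On $[w,\infty)$ it is concave, with $H\ge m/2$ and $H'\le m/w$. So there $\sqrt H$ is concave and uniformly Lipschitz. Apply the third bound on the first interval and the second bound on the other. ∎

*Upper bounds.* Suppose that the root densities have bracketing entropy $O(\varepsilon^{-p})$ with $0<p<2$. Then the Hellinger error $h$ of the MLE satisfies $P(h>x)\le Ce^{-nx^2/C}$ for $x\ge Cn^{-1/(2+p)}$ [14, Theorem 7.4]. By Lemmas 4 and 2, $\mathbb E\|\hat F_n-F_0\|_2\lesssim n^{-1/3}$ in the singly censored model.

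In the doubly censored model, put $D=\hat F_n-F_0$ and apply Lemma 2 on $[0,M+1]$. This gives $\mathbb E\|\bar D\|_2\lesssim n^{-2/5}$. The primitive $\mathbb D(t)=\int_0^tD$ equals $\sum_{j\ge0}\bar D(t-j)$, so it obeys the same bound on $[0,M+1]$. For $0<\eta\le1$, the quotient $\{\mathbb D(t+\eta)-\mathbb D(t)\}/\eta$ is within $\eta$ of $D$ in $L_1$. Hence $\mathbb E\|D\|_1\lesssim\eta+n^{-2/5}/\eta$. Take $\eta=n^{-1/5}$.

*Lower bounds.* Let $\psi\ne0$ be smooth, with support in $(0,1)$ and integral zero. Take of the order of $1/\eta$ disjoint intervals $[t_j,t_j+\eta]$ in $[M/3,2M/3]$. For a small constant $c$, the functions
$$F_\tau(t)=t/M+c\eta\sum_j\tau_j\psi((t-t_j)/\eta),\qquad\tau_j\in\{0,1\},$$
belong to $\mathcal F$. Changing one $\tau_j$ changes $F_\tau$ by a multiple of $\eta^2$ in $L_1$.

It changes the density of $X$ only on a set of $\mu$-measure $O(\eta)$, on which the density is bounded below. In the doubly censored model this uses $\int\psi=0$. The size of the change is $O(\eta)$ in the singly and $O(\eta^2)$ in the doubly censored model. So the $\chi^2$ divergence is $O(\eta^3)$ or $O(\eta^5)$. Assouad's lemma, with $\eta$ a small multiple of $\varepsilon_n$, gives a lower bound of order $\eta$. ∎

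### 6.4. Proof of Theorem 4

Put $\delta=n^{-1/3}$ and drop the index $n$ from the estimators. Rescale $\hat\lambda$ as in the proof of Lemma 2, and write
$$\hat g=g_{\hat\lambda},\quad\hat q=q_{\hat F,\hat\lambda},\quad\Delta=\hat q-q_0,\quad D=\hat F-F_0,\quad A=\hat\Lambda-\Lambda_0 .$$
We know that $h$, $\|\Delta\|_2$, $\|D\|_2$ and $\|A\|_2$ are $O_p(\delta)$. By Helly's theorem, $\hat\lambda$ ranges over a set that is compact for the norm $\|\lambda\|_\infty+\|\lambda'\|_2$. Together with the continuity of $F_0$ and (3.1), this gives
$$\|D\|_\infty+\|\hat\lambda-\lambda_0\|_\infty+\|\hat\lambda'-\lambda_0'\|_2+\|\Delta\|_\infty=o_p(1). \tag{6.9}$$
We decompose
$$\Delta=\mathcal K_{\hat\lambda}D+N,\qquad N=q_{F_0,\hat\lambda}-q_0 . \tag{6.10}$$

Let $m_0=\min(F_0,1-F_0)$. Then
$$q_0(l,r,s)\gtrsim m_0(u)\quad\text{for all }u\in[s-r,s-l]. \tag{6.11}$$
Indeed, $q_0\gtrsim F_0(s-l)-F_0(s-r)$. This difference is at least $F_0(u)$ if $s-r\le\alpha$, at least $1-F_0(u)$ if $s-l\ge\beta$, and bounded below otherwise.

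Call a sequence $Z_n$ of random elements of an $L_2$ space *negligible* if $\|Z_n\|_2=O_p(\delta)$ and $\langle Z_n,\psi\rangle=o_p(\delta)$ for each fixed $\psi$. Negligibility is preserved by

- fixed bounded linear operators,
- translations by convergent deterministic amounts,
- multiplication by uniformly bounded random functions that converge in $L_2$, in probability, to a deterministic limit.

**Lemma 5.** *The sequences $\Delta$, $A$ and $D$ are negligible.*

*Proof. Step 1: $\Delta$ is asymptotically orthogonal to the scores.* For continuous functions $a$ and $b$ with $\int a\,dF_0=0$, define
$$\sigma_a=\mathbb E_0[a(U)\mid X],\qquad\sigma^b=\mathbb E_0[(b/\lambda_0)(I)\mid X]-\mathbb E_0[(b/\lambda_0)(I)\mid L,R].$$
We set both to zero where $q_0=0$. Let $\mathcal T$ be their closed linear span in $L_2(Q_0)$. It is already generated by the following two cases.

- If $|a|\le1/2$, let $dF_1$ be the probability measure proportional to $(1+a)\,d\hat F$. Put $q_1=q_{F_1,\hat\lambda}$, $w=1$ and $\sigma=\sigma_a$.
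- If $b$ is smooth and $\lambda_0\pm b\in\mathcal L$, let $\lambda_1=\lambda_0+b$. Put $q_1=q_{\hat F,\lambda_1}$, $w=\Lambda_1(l,r)/\hat\Lambda(l,r)$ and $\sigma=\sigma^b$.

In the second case, every smooth $b$ has an admissible multiple because the inequalities (3.2) are strict.

In both cases $q_1\le C\hat q$. Put $\hat\sigma=w(q_1/\hat q-1)$, with $\hat\sigma=0$ where $\hat q=0$. Differentiating the likelihood along the segment from the MLE towards $F_1$ or $\lambda_1$ gives $\mathbb Q_n\hat\sigma\le0$. Since $w$ depends only on the window, $\int\hat\sigma\hat q\,d\mu=0$. By (6.9) and bounded convergence, $\hat\sigma\to\sigma$ in $L_2(Q_0)$, in probability.

As in [14], we avoid small denominators by passing to $\hat q+q_0$. On $\{q_0>0\}$ put
$$\Phi=w\Big\{\frac{4q_1q_0}{(\hat q+q_0)^2}-1\Big\},\qquad\text{so that}\qquad0\le\hat\sigma-\Phi\lesssim\Big(\frac{\hat q-q_0}{\hat q+q_0}\Big)^2 .$$
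Thus $\mathbb Q_n\Phi\le0$ and $Q_0(\hat\sigma-\Phi)\lesssim h^2$.

The fraction in $\Phi$ is the bounded Lipschitz function $4\min(x^2,Cy^2)/(1+y^2)^2$, evaluated at $x=\sqrt{q_1/q_0}$ and $y=\sqrt{\hat q/q_0}$. By Lemma 4 and the entropy bound for $\mathcal L$, $\Phi$ ranges over a bounded class with $L_2(Q_0)$ bracketing entropy $O(1/\varepsilon)$. This class is Donsker. Consequently,
$$\int\hat\sigma\Delta\,d\mu=-Q_0\hat\sigma\ge(\mathbb Q_n-Q_0)\Phi-Ch^2=O_p(n^{-1/2}).$$
With $\xi=|\sqrt{\hat q}-\sqrt{q_0}|$ we have
$$|\Delta|\le2\xi\sqrt{q_0}+\xi^2, \tag{6.12}$$
so replacing $\hat\sigma$ by $\sigma$ costs $o_p(\delta)$. Applying the result also to $-a$ or $-b$, we get
$$\int\sigma\Delta\,d\mu=o_p(\delta). \tag{6.13}$$

*Step 2: $\Delta$ is approximately $q_0$ times an element of $\mathcal T$.* Write $D=D_1+D_2$, where $D_1=D\,1\{|D|\le2m_0\}$. By (6.8′), $|D|\le\gamma(2m_0+|D|)^{1/2}$. Hence
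$$|D_1|\le2\gamma\sqrt{m_0},\qquad|D_2|\le2\gamma^2 .$$

By (3.1) and (6.11), the map $H\mapsto\mathcal K_\lambda H/q_0$ is bounded from $L_2((\alpha,\beta),du/m_0)$ to $L_2(Q_0)$, uniformly in $\lambda\in\mathcal L$. Moreover $\mathcal K_\lambda H=0$ where $q_0=0$. The functions $H=\psi\circ F_0$ with $\psi\in C_c^\infty(0,1)$ are dense in the first space. For these, $\mathcal K_{\lambda_0}H/q_0=\sigma_a$ with $a=\psi'\circ F_0$. So $\mathcal K_{\lambda_0}D_1/q_0$ lies in $\mathcal T$ and has norm $O_p(\delta)$.

A direct computation gives $N=\{\Lambda_0(l,r)/\hat\Lambda(l,r)\}\,q_0\sigma^b$, with $b=\hat\lambda-\lambda_0$. By (6.10), (6.12) and the bounds on $D_1$ and $D_2$,
$$|N|\le Y_1\sqrt{q_0}+Y_2,\qquad\|Y_1\|_2=O_p(\delta),\quad\|Y_2\|_1=O_p(\delta^2),$$
for nonnegative $Y_1$ and $Y_2$. Since also $|N|\lesssim q_0$, we get $N^2/q_0\lesssim Y_1^2+Y_2$. So $\sigma^b$ has norm $O_p(\delta)$ as well.

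Put $\tau_n=\mathcal K_{\lambda_0}D_1/q_0+\sigma^b$. Using (6.9) and $\|D_2\|_1=O_p(\delta^2)$, we conclude that
$$\tau_n\in\mathcal T,\qquad\|\tau_n\|_{L_2(Q_0)}=O_p(\delta),\qquad\|\Delta-q_0\tau_n\|_{L_1(\mu)}=o_p(\delta).$$

*Step 3: conclusion.* By (6.13), $Q_0(\sigma\tau_n)=o_p(\delta)$ for a generating set of $\mathcal T$. By approximation and orthogonal projection, this holds for all $\sigma\in L_2(Q_0)$. Hence $\int\psi\Delta\,d\mu=o_p(\delta)$ for all bounded $\psi$, and $\Delta$ is negligible.

By (6.6), $\square(Av_0)$ is negligible. By (6.7) the operator $A\mapsto\square(Av_0)$ has a bounded left inverse, so $A$ is negligible. Finally $D$ is negligible by (6.8). ∎

*The optimality conditions.* Let $J\subset(\alpha,\beta)$ be a compact interval around $t_0$ on which $f_0$ is bounded below. By (6.11) and (6.9), there is a $\kappa>0$ such that $q_0\ge\kappa$ and $\hat q\ge\kappa$ whenever $[s-r,s-l]$ meets $J$, with probability tending to one. We work on this event. Define
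$$W_n(u)=\mathbb Q_n\{\hat g(S-u)/\hat q\}.$$
Perturbing $\hat F$ towards a point mass shows that $W_n\le1$ on $[0,M]$. Also $\int W_n\,d\hat F=1$, and $W_n$ is upper semicontinuous. So $W_n=1$ on the support of $\hat F$.

*The drift.* Below, $\mathbb E$ integrates over the window with the estimators held fixed, and we suppress the arguments $(L,R)$. For $u\in J$,
$$Q_0\{\hat g(S-u)/\hat q\}=1-\mathbb E\int_{L+u}^{R+u}\hat g(s-u)\frac{\Delta}{\hat q}(s)\,ds .$$
This function is Lipschitz, with derivative almost everywhere equal to
$$\mathbb E\Big[\hat g(L)\frac\Delta{\hat q}(L+u)-\hat g(R)\frac\Delta{\hat q}(R+u)+\int_L^R\hat g'(y)\frac\Delta{\hat q}(y+u)\,dy\Big]. \tag{6.14}$$
By (6.10) and (3.1), for almost all windows, $\Delta(l+u)=\hat g(l)D(u)+\Delta_-$ and $\Delta(r+u)=-\hat g(r)D(u)+\Delta_+$, where
$$\begin{aligned}\Delta_-&=-\hat g(r)D(u+l-r)+\int_l^r\hat g'(y)D(l+u-y)\,dy+N(l,r,l+u),\\ \Delta_+&=\hat g(l)D(u+r-l)+\int_l^r\hat g'(y)D(r+u-y)\,dy+N(l,r,r+u).\end{aligned}$$
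So (6.14) equals $c_n(u)D(u)+b_n(u)$, with
$$c_n(u)=\mathbb E\Big[\frac{\hat g(L)^2}{\hat q(L+u)}+\frac{\hat g(R)^2}{\hat q(R+u)}\Big].$$
Here $b_n(u)$ is (6.14) with $\Delta_-$ and $\Delta_+$ in place of $\Delta$ in the first two terms. The function $c_n$ is bounded above and below on $J$. By (6.9), it tends to $c_0$ uniformly on shrinking neighborhoods of $t_0$.

Take $f_0$ right-continuous. Integration by parts gives
$$\hat\Lambda(l,r)N(l,r,s)=A(r)f_0(s-r)-A(l)f_0(s-l)+\int_{(s-r,s-l]}A(s-v)\,df_0(v)-A(l,r)q_0 .$$
Thus each term of $b_n$ integrates $D$, $A$ or $\Delta$ against a bounded kernel, and
$$\sup_J|b_n|=O_p(\delta). \tag{6.15}$$

Let $u=u_n\to t_0$ be deterministic, and extend $A$ by zero outside $[0,T]$. By Lemma 5, the functions
$$D(u_n\pm(r-l)),\quad A(l),\quad A(r),\quad A(l+u_n-v),\quad A(r+u_n-v)$$
of $(l,r)$ are negligible, for each $v$. So are $D(l+u_n-y)$, $D(r+u_n-y)$ and $\Delta(l,r,y+u_n)$, as functions of $(l,r,y)$.

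Their multipliers in $b_n(u_n)$ are bounded, and converge in $L_2$ by (6.9) and the continuity of $f_0$ at $t_0$ and almost everywhere. In the Stieltjes integral this is true for each $v\ne t_0$, and $df_0$ has no atom at $t_0$. Dominated convergence in $v$ gives $b_n(u_n)=o_p(\delta)$. With (6.15) and dominated convergence once more,
$$\int_{|u-t_0|\le K\delta}|b_n(u)|\,du=o_p(\delta^2)\quad\text{for each }K. \tag{6.16}$$

*The empirical part.* For $v\in J$ define
$$\zeta_{v,F,\lambda}=\frac{g_\lambda(S-v)-g_\lambda(S-t_0)}{q_{F,\lambda}\vee\kappa},\qquad Z_n(v)=(\mathbb Q_n-Q_0)\zeta_{v,\hat F,\hat\lambda}.$$
Then
$$W_n(v)-W_n(t_0)=\int_{t_0}^v(c_nD+b_n)\,du+Z_n(v). \tag{6.17}$$
For $|v-t_0|\le\eta$, the functions $\zeta_{v,F,\lambda}$ have the envelope
$$\Theta=C\big(\eta+1\{|S-L-t_0|\le\eta\}+1\{|S-R-t_0|\le\eta\}\big),\qquad Q_0\Theta^2\asymp\eta .$$

Their $L_2(Q)$ entropy at radius $\varepsilon\|\Theta\|_{L_2(Q)}$ is $O(1/\varepsilon)$, uniformly in $Q$ and $\eta$. To see this, extend $\lambda$ continuously by constants and put $1_v=1\{S-R\le v\le S-L\}$. Apart from the factor $1/\Lambda(L,R)$, the numerator is
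$$\lambda(S-v)(1_v-1_{t_0})+\{\lambda(S-v)-\lambda(S-t_0)\}1_{t_0}.$$
The functions $\lambda(\cdot-v)$ and $\eta^{-1}\{\lambda(\cdot-v)-\lambda(\cdot-t_0)\}$ are uniformly bounded and have uniformly bounded variation. The indicators form a VC class. In (3.1), the first two terms are built from monotone functions and elements of $\mathcal L$. The third term is Lipschitz, in the supremum norm, as a function of $(\lambda,\lambda',F)\in L_\infty\times L_1\times L_1$. Each ingredient therefore has uniform entropy $O(1/\varepsilon)$.

For a class with such an entropy bound and a bounded envelope, whose members satisfy $Q_0f^2\le\rho^2Q_0\Theta^2$ with $\rho\le1$, Theorem 2.1 of [16] gives
$$\mathbb E\sup_f|(\mathbb Q_n-Q_0)f|\lesssim(\rho\,Q_0\Theta^2/n)^{1/2}+1/(\rho n). \tag{6.18}$$
Taking $\rho=1$ and summing over $\eta=2^j\delta$, $j\ge0$, we find
$$\sup_{v\in J}\frac{|Z_n(v)|}{\delta|v-t_0|+\delta^2}=O_p(1). \tag{6.19}$$

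By (6.9), $Q_0(\zeta_{v,\hat F,\hat\lambda}-\zeta_{v,F_0,\lambda_0})^2=o_p(\delta)$, uniformly for $|v-t_0|\le K\delta$. Apply (6.18) to these differences, and let $n\to\infty$ and then $\rho\to0$. This shows that we may replace $(\hat F,\hat\lambda)$ by $(F_0,\lambda_0)$ in $Z_n(v)$, with a uniform error $o_p(\delta^2)$.

Let $\zeta_x=\zeta_{t_0+\delta x,F_0,\lambda_0}$. It has mean zero, and it is $O(\delta)$ unless $S-L$ or $S-R$ lies between $t_0$ and $t_0+\delta x$. Integration over these two strips gives
$$\delta^{-1}Q_0(\zeta_x\zeta_{x'})\to c_0\min(|x|,|x'|)\,1\{xx'>0\}.$$
The Lindeberg condition holds because $\delta^{-1/2}=o(\sqrt n)$. By the central limit theorem for classes changing with $n$ [15, Theorem 2.11.22],
$$\delta^{-2}Z_n(t_0+\delta x)\xrightarrow{\mathcal D}\sqrt{c_0}\,W(x),\quad\text{uniformly on compacta}. \tag{6.20}$$

*The switch relation.* We finish with Groeneboom's switch relation and the argmin theorem of [10]. Fix $z\in\mathbb R$, and put $y_n=F_0(t_0)+z\delta$ and $u^*=\inf\{u:\hat F(u)\ge y_n\}$. Then $u^*$ is a support point of $\hat F$, and $u^*\to t_0$ in probability.

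On $J$, the point $u^*$ minimizes both $-W_n(v)$ and $\int_{t_0}^vc_n(\hat F-y_n)\,du$. By (6.17), it therefore minimizes
$$V_n(v)=\int_{t_0}^v\{c_n(F_0-y_n)-b_n\}\,du-Z_n(v).$$
By (6.15) and (6.19), $V_n(v)\ge c(v-t_0)^2-O_p(1)(\delta|v-t_0|+\delta^2)$ on $J$. Since $V_n(u^*)\le V_n(t_0)=0$, we get $u^*-t_0=O_p(\delta)$.

By (6.16), (6.20) and the symmetry of $W$,
$$\delta^{-2}V_n(t_0+\delta x)\xrightarrow{\mathcal D}\sqrt{c_0}\,W(x)+\tfrac12c_0f_0(t_0)x^2-c_0zx .$$
The limit has an almost surely unique minimizer. Let $Z=\operatorname{argmin}_t\{W(t)+t^2\}$. The argmin theorem and Brownian scaling give
$$\frac{u^*-t_0}\delta\xrightarrow{\mathcal D}\frac z{f_0(t_0)}+\Big(\frac4{c_0f_0(t_0)^2}\Big)^{1/3}Z .$$
Now $\hat F(t_0)\ge y_n$ if and only if $u^*\le t_0$. Since $Z$ is symmetric and has a continuous distribution,
$$P\big(\delta^{-1}D(t_0)\ge z\big)\to P\big(\{4f_0(t_0)/c_0\}^{1/3}Z\ge z\big).$$

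If $\lambda_0$ is known, the same proof applies with $A=0$, $N=0$ and $\mathcal T$ spanned by the $\sigma_a$ alone. ∎
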